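# MINIMAX RATES FOR CHANGE POINT ESTIMATION IN INVERSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate for recovering a piecewise parametric function $f$ with at most $k$ change points from observations $Y=(\Phi f)(X)+\varepsilon$, without lower bounds on the size or spacing of the changes. For smooth kernels the $L^p$ risk has exact order $n^{-1/(2\kappa)}$, where $\kappa$ is an explicit maximum of finitely many products, and least squares attains it. For kernels with a finite degree of ill-posedness the same holds up to logarithmic factors. The result covers jump and kink functions, free knot splines of every degree and smoothness, and Hammerstein equations. The least favourable functions are in general cascades of change points that collide on several different scales. The exponent $\kappa$ grows linearly in $k$ for each regular family of pieces, whereas its supremum over all analytic families has order $4^k$.

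**Key words and phrases:** Statistical inverse problems, change point analysis, minimax rates, Hölder stability, free knot splines, moment problems, confidence bands, Hammerstein integral equations.

## 1 Introduction

Suppose that we observe

$$y_i=(\Phi f_0)(x_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad (\Phi f)(x)=\int_a^b\varphi(x,y)f(y)\,dy. \tag{1.1}$$

The kernel $\varphi$ is known. The function $f_0$ has at most $k$ change points, and between them it belongs to a given family with $r$ bounded parameters.

Boysen, Bruns, and Munk (2009) studied this model for step functions, and Frick, Hohage, and Munk (2014) for general families. The latter authors proved that least squares converges in $L^p$ at the rate $n^{-1/(2p)}$ at a fixed function with exactly $k$ jumps, and at the rate $n^{-1/2}$ at a fixed piecewise linear function with exactly $k$ kinks. These rates involve neither $k$ nor the ill-posedness of $\Phi$. They conjectured that the rates are minimax, and also pointed out that their limit theory is not uniform, since jumps and kinks can degenerate. This leaves open how much accuracy the piecewise parametric assumption guarantees.

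We answer this question. For jump functions, a regular family and a smooth injective kernel, the minimax $L^p$ risk has exact order $n^{-1/(2\kappa)}$, where

$$\kappa=\max_{0\le d_1\le\dots\le d_{2k}\le r-1}\ \frac{2d_1+1}{d_1+1/p}\ \prod_{i=2}^{2k}\Big(1+\frac{d_i+1}{d_1+\dots+d_i+i-1}\Big). \tag{1.2}$$

One extension of this formula covers all orders of continuity at the change points and, up to logarithms in the rate, all degrees of ill-posedness $\beta>1/2$. For two jumps and a Gaussian kernel, the $L^2$ rates are $n^{-1/16}$, $n^{-3/56}$, $n^{-1/20}$ and $n^{-1/21}$ for constant, linear, quadratic and cubic pieces. Read as a statement about the maximal $L^p$ risk over the class, the conjecture therefore fails for every $k$. The least squares estimator, however, is rate optimal.

The form of (1.2) is due to the bound on the parameters. A narrow and high piece is almost constant, so it can use only one of its parameters to cancel its neighbours in the data. A wider and lower piece can use more. The hardest pairs of functions differ by a cascade of pieces of increasing width and decreasing height, and $d_i$ is the effective degree of the $i$th piece.

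The closest earlier results concern point masses. Heinrich and Kahn (2018) and Wu and Yang (2020) obtained the Wasserstein rate $n^{-1/(4k-2)}$ for mixtures with $k$ components. Apart from a boundary effect, this is the case $r=p=1$ of (1.2). Related rates for deconvolution are due to Batenkov, Goldman, and Yomdin (2021) and Hundrieser, Manole, Litskevich, and Munk (2025). Batenkov and Diab (2023) include first derivatives of point masses on a grid. In these problems a cluster on a single scale is least favourable. Here such clusters miss the exponent by a factor that tends to $r$ as $k\to\infty$. Cârstea (2026) derives Hölder stability for finite dimensional analytic inverse problems from uniqueness, without an effective exponent. Goldenshluger, Tsybakov, and Zeevi (2006) treat a different problem, the location of one jump in a nonparametric function.

We borrow the separation of scales along subsequences from Heinrich and Kahn (2018), and the comparison of moments by interpolation from Wu and Yang (2020). We also use the factorization of differential operators of Pólya (1922). The reduction of minimax rates to a modulus of continuity goes back to Donoho and Liu (1991). The new steps are the cascade and an induction over scales which shows that no configuration is worse.

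Section 2 introduces the function classes and assumptions. Section 3 contains the results and examples, and Section 4 verifies the operator assumption for convolution and product kernels. All proofs are in the supplement that follows the references.

## 2 Definitions and assumptions

### 2.1 Notation

The design points lie in a compact interval $I$ of positive length. We write $\|\cdot\|_p$ for the norm of $L^p([a,b])$, $\|\cdot\|$ for that of $L^2(I)$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Functions on $[a,b]$ are extended by zero, and $H^\beta=H^\beta(\mathbb R)$ is the Sobolev space. Positive constants $c,C$ may change from line to line. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

### 2.2 Piecewise parametric functions

**Definition 2.1.** *Let $\Psi$ be a compact subset of a Euclidean space and let $\mathfrak f(y,\vartheta)$ be $C^\infty$ on a neighbourhood of $[a,b]\times\Psi$. The family $\mathcal F=\{\mathfrak f(\cdot,\vartheta):\vartheta\in\Psi\}$ has **order at most $r$** if, for some $K$, every difference $u$ of two of its members satisfies*

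$$|u^{(r)}(y)|\le K\sum_{j<r}|u^{(j)}(y)|,\qquad y\in[a,b]. \tag{2.1}$$

*It is **regular of order $r$** if $\Psi\subset\mathbb R^r$ has an interior point and, for each $y\in[a,b]$, the map $\vartheta\mapsto(\partial_y^j\mathfrak f(y,\vartheta))_{0\le j<r}$ is injective on $\Psi$ with invertible Jacobian.*

For a regular family, compactness gives $|\vartheta-\vartheta'|\lesssim\sum_{j<r}|u^{(j)}(y)|$ for $u=\mathfrak f(\cdot,\vartheta)-\mathfrak f(\cdot,\vartheta')$. Hence (2.1) holds. Polynomials of degree less than $r$ with coefficients in a cube form a regular family of order $r$.

**Definition 2.2.** *For integers $k\ge1$ and $0\le s\le r-1$, the class $\mathbf F_{k,s}$ consists of the functions*

$$f=\sum_{j=1}^{k+1}\mathfrak f(\cdot,\vartheta^j)\mathbf 1_{[\tau_{j-1},\tau_j)},\qquad a=\tau_0\le\dots\le\tau_{k+1}=b,\quad \vartheta^j\in\Psi,$$

*that belong to $C^{s-1}([a,b))$. For $s=0$ no continuity is required.*

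Thus $s=0$ allows jumps, and $s=1$ gives kink functions.

### 2.3 Assumptions on the model

**Assumption A** (Error)**.** The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption B** (Design)**.** The $x_i$ are independent of each other and of the errors. They have a common density on $I$ that is bounded and bounded away from zero.

### 2.4 Integral operator

**Assumption C** (Degree of ill-posedness $\beta$)**.** The kernel is bounded, and one of the following holds.

i) $1/2<\beta<\infty$, and $\|\Phi u\|\asymp\|u\|_{H^{-\beta}}$ for $u\in L^2([a,b])$.

ii) $\beta=\infty$, the kernel is $C^\infty$ on a neighbourhood of $I\times[a,b]$, and $\Phi$ is injective on the distributions supported in $[a,b]$.

## 3 Estimate and minimax results

Assumptions A, B and C are in force throughout. We fix $p\in[1,\infty]$, with $p<\infty$ if $s=0$. Constants may depend on $\mathcal F$, $\Phi$, $k$, $s$, $p$, $\sigma$ and the design density.

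### 3.1 Known number of change points

**Estimate.** Let $\hat f_n$ be any measurable choice of a function in $\mathbf F_{k,s}$ that minimizes $\|Y-\Phi f\|_n^2$ up to $1/n$. Only the upper bound $k$ on the number of change points is used.

**The exponent.** For integers $s\le d_1\le\dots\le d_{2k}\le r-1$ put

$$S_i=\sum_{j=1}^i(d_j-s+1),\qquad \gamma_0=\frac1p,\qquad \gamma_i=\min\Big\{S_i,\ \beta+\frac12\Big\}\quad(i\ge1).$$

Taking the maximum over all such sequences, define

$$\kappa=\max\ \prod_{i=1}^{2k}\frac{d_i+\gamma_i}{d_i+\gamma_{i-1}}. \tag{3.1}$$

Every factor is at least one. For $s=0$ and $\beta=\infty$ this is (1.2). The first theorem identifies $1/\kappa$ as the best Hölder exponent of the inverse of $\Phi$ on $\mathbf F_{k,s}$.

**Theorem 3.1.** *(i) If $\mathcal F$ has order at most $r$, then*

$$\|f-g\|_p\le C\|\Phi f-\Phi g\|^{1/\kappa}\qquad\text{for all } f,g\in\mathbf F_{k,s}.$$

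*(ii) If $\mathcal F$ is regular of order $r$, then for every small $\delta>0$ there are $f,g\in\mathbf F_{k,s}$ with*

$$\|f-g\|_p\ge c\delta,\qquad \|\Phi f-\Phi g\|\le C\delta^\kappa\,(\log(1/\delta))^{\iota/2}.$$

*Here $\iota=1$ if $\beta-1/2$ is an integer, and $\iota=0$ otherwise. Both functions can be chosen with exactly $k$ change points, at each of which the $s$th derivative jumps.*

The main statistical result follows. The infimum in it is over all estimators.

**Theorem 3.2.** *Let $\mathcal F$ be regular of order $r$, and put $R_n(T)=\sup_{f_0\in\mathbf F_{k,s}}\mathbb E\|T-f_0\|_p$. As $n\to\infty$,*

*(i) if $\beta=\infty$, then*

$$\inf_TR_n(T)\asymp R_n(\hat f_n)\asymp n^{-1/(2\kappa)};$$

*(ii) if $\beta<\infty$, then*

$$\big(n(\log n)^{\iota}\big)^{-1/(2\kappa)}\lesssim\inf_TR_n(T)\le R_n(\hat f_n)\lesssim(n/\log n)^{-1/(2\kappa)}.$$

*The upper bounds hold for every family of order at most $r$.*

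We do not determine the logarithmic factor in (ii), and the constants are not explicit. The next proposition describes the regimes of the exponent.

**Proposition 3.3.**

*(i) If $s=r-1$ or $\beta+1/2\le2k$, then $\kappa=\dfrac{s+\min\{2k,\beta+1/2\}}{s+1/p}$.*

*(ii) If $\beta+1/2\ge2k(r-s)$, then $\kappa$ has the same value as for $\beta=\infty$.*

*(iii) If $\beta=\infty$ and $r$ is fixed, then $\kappa\sim2k(r-s)/(s+1/p)$ as $k\to\infty$.*

*(iv) If $\beta=\infty$ and $k$ is fixed, then $\kappa$ is nondecreasing in $r$, with limit $2^{2k-1}\max\{2,(s+1)/(s+1/p)\}$.*

For small $\beta$, therefore, the exponent depends on the operator but not on $k$ or $r$. For large $\beta$ the reverse is true. Since the limit in (iv) is finite, the number of change points alone guarantees a polynomial rate, however many parameters the pieces have.

**Corollary 3.4.** *Let $\beta=\infty$ and $s=0$. Let $\Psi$ be compact, of any dimension, and let $\mathfrak f$ be real analytic near $[a,b]\times\Psi$. Then*

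$$R_n(\hat f_n)\lesssim n^{-1/(4^k\max\{2,p\})}.$$

*No larger exponent is valid for all such families, whatever estimator is used.*

### 3.2 Unknown number of change points

Let $(\hat k,\tilde f_n)$ minimize $\|Y-\Phi f\|_n^2+\lambda_nj$, up to $1/n$, over $1\le j\le n$ and $f\in\mathbf F_{j,s}$.

**Theorem 3.5.** *Let $\mathcal F$ have order at most $r$, and let $\lambda_n\to0$ with $n\lambda_n/\log n\to\infty$. Then, for every fixed $k$,*

$$\sup_{f_0\in\mathbf F_{k,s}}\mathbb E\|\tilde f_n-f_0\|_p\lesssim\lambda_n^{1/(2\kappa)}.$$

With $\lambda_n=(\log n)^2/n$, one estimator thus attains the optimal exponent for all $k$.

### 3.3 Examples

In the following examples $\beta=\infty$.

**Example 3.6** (A cascade)**.** Take linear pieces with two jumps. The five sequences in (3.1), ordered by their number of zeros, give $9p/(p+1)$, $4p$, $14p/3$, $9p/2$ and $4p$. Hence $\kappa=14p/3$, attained at $(0,0,1,1)$.

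For $p=1$, the least favourable difference has two pieces of width $\delta$ and height $1$, followed by two of width and height $\delta^{2/3}$, all up to constants. Its first five moments vanish, and its image has size $\delta^{14/3}$. For cubic pieces and $p=2$, the maximizer is $(0,0,2,3)$ and $\kappa=21/2$, so that three scales occur.

**Example 3.7** (Free knot splines and Hammerstein equations)**.** For splines of order $r$ with $k$ simple free knots and bounded coefficients we have $s=r-1$. The minimax rate is

$$n^{-(r-1+1/p)/(4k+2r-2)}.$$

In the rheology model of Frick, Hohage, and Munk (2014, Section 5.2), $f$ is continuous and piecewise linear in $\log y$ with two kinks. One observes the image of $y^{-1}e^{cf(y)}$ under the kernel $x^2y^2/(1+x^2y^2)$, which is covered by Proposition 4.1. With parameters in a square, the transformed pieces form a regular family of order two, and the transformation is pointwise bi-Lipschitz. The minimax rate for the relaxation spectrum is therefore $n^{-3/20}$ in $L^2$ and $n^{-1/10}$ in $L^\infty$.

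**Example 3.8** (Confidence bands)**.** Let $\mathcal F$ be regular and $\alpha<1/2$. By (S2.1) below and Markov's inequality, the set

$$\{f\in\mathbf F_{k,s}:\|\Phi f-\Phi\hat f_n\|^2\le C/(\alpha n)\}$$

has coverage at least $1-\alpha$ uniformly over $\mathbf F_{k,s}$. By Theorem 3.1(i), its $L^p$ diameter is $O(n^{-1/(2\kappa)})$.

This order is optimal. Take $f,g$ from Theorem 3.1(ii), with $\delta$ a small multiple of $n^{-1/(2\kappa)}$, so that the laws of the data are within $1/2-\alpha$ in total variation. Under $f$, any set with uniform coverage $1-\alpha$ contains both functions with probability at least $1/2-\alpha$. For $s\ge1$ and $p=\infty$, this determines the worst case width of honest bands.

## 4 Injectivity and mapping properties of integral operators

**Proposition 4.1.** *Assumption C holds with $\beta=\infty$ in the following two cases.*

*(i) $\varphi(x,y)=\phi(x-y)$, where $\phi\in L^2(\mathbb R)$ is real analytic and $\hat\phi\ne0$ almost everywhere.*

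*(ii) $\varphi(x,y)=\phi(xy)$, where $a>0$, $I\subset[0,\infty)$, $\phi$ is real analytic near $[0,\infty)$, and $\sum_{j\ge1:\,\phi^{(j)}(0)\ne0}1/j=\infty$.*

*It holds with $1/2<\beta<\infty$ in the following case.*

*(iii) $\varphi(x,y)=\phi(x-y)$ and $[a,b]$ lies in the interior of $I$. The function $\phi\in L^1\cap L^\infty$ is real analytic off the origin, all its derivatives are square integrable at infinity, and $|\hat\phi(\xi)|\asymp(1+|\xi|)^{-\beta}$.*

This includes the Gaussian kernel, the Laplace transform, the Laplace kernel $e^{-|x|}$ with $\beta=2$, and the gamma kernels $x^{\beta-1}e^{-x}\mathbf 1_{x>0}$ with $\beta\ge1$.

---

# Supplementary Material

## S1 Proof of Theorem 3.1

After four lemmata we prove the stability inequality and then construct the cascade. We take $[a,b]=[0,1]$ and put $m=2k$.

Let $\mathcal U$ be the set of functions $u$ on $[0,1)$, of class $C^{s-1}$ if $s\ge1$, with the following property. There is a partition into at most $m+1$ half-open intervals, called *pieces*, on each of which $u$ is $C^r$, satisfies (2.1), and has $|u^{(j)}|\le K$ for $j\le r$. For $K$ large enough, $\mathcal U$ contains all differences of elements of $\mathbf F_{k,s}$. Constants below are uniform over $\mathcal U$.

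### S1.1 Technical lemmata

**Lemma S1.1.** *Let $J$ be a piece of $u\in\mathcal U$ and $A_J=\sup_J|u|$. Then $|u^{(j)}|\le CA_J|J|^{-j}$ on $J$ for $j\le r$. On some subinterval of length $c|J|$, either $u\ge A_J/2$ or $u\le-A_J/2$.*

*Proof.* For $0<h\le|J|$ and $j<r$, Taylor's formula gives the standard inequality

$$\sup_J|u^{(j)}|\le C\big(h^{-j}A_J+h^{r-j}\sup_J|u^{(r)}|\big).$$

Insert it in (2.1) with $h=c|J|$. For small $c$, the terms containing $u^{(r)}$ can be absorbed on the left. This proves the bound for $j=r$, and then for all $j$. The last assertion follows from the case $j=1$. □

For $\eta\ge0$, let $\operatorname{alt}_\eta(v)$ be the largest number of points $y_1<y_2<\cdots$ at which $|v|>\eta$ and the signs of $v$ alternate. This number is subadditive for functions supported on disjoint intervals. The next lemma counts the parameters that short pieces can use at height $\eta$.

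**Lemma S1.2.** *There are $t_0\in(0,1)$ and $C_0$ with the following property. Let $u\in\mathcal U$, and let $V\subset[0,1)$ be a half-open interval of length at most $t\le t_0$ that meets $q$ pieces. Let $s\le d\le r-1$ and $\eta\ge0$, with $\eta\ge C_0t^{d+1}$ unless $d=r-1$. Suppose that $e\in\{0,1,2\}$ endpoints of $V$ are flat, meaning that $C_0t^j|u^{(j)}|\le\eta$ there for all $j<s$. Then*

$$\operatorname{alt}_\eta(u\mathbf 1_V)\le\max\{0,\ q(d-s+1)+(1-e)s\}.$$

*Proof.* By (2.1), $u^{(r)}=\sum_{j<r}a_ju^{(j)}$ on each piece, with measurable coefficients $|a_j|\le K$. Let $h_1,\dots,h_r\in W^{r,\infty}(V)$ solve this linear equation almost everywhere on $V$, with the identity as Wronski matrix at the left endpoint. The Wronskians $W_j=W(h_1,\dots,h_j)$, with $W_0=1$, are Lipschitz and equal to $1+O(t)$. Put

$$v_j=W(h_1,\dots,h_j,u)/W_{j+1}\quad(0\le j<r),\qquad v_r=0.$$

Each $v_j$ is a combination of $u,\dots,u^{(j)}$ with bounded Lipschitz coefficients. It is therefore Lipschitz on each piece, and on all of $V$ if $j<s$.

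Jacobi's identity states that $v_j'=W_j\,W(h_1,\dots,h_{j+1},u)/W_{j+1}^2$. It yields Pólya's factorization $v_j'=\rho_jv_{j+1}$ almost everywhere, where $\rho_j=W_jW_{j+2}/W_{j+1}^2$ for $j\le r-2$ and $\rho_{r-1}=1$. Choose $t_0$ so that $h_1$ and all $\rho_j$ lie in $[1/2,2]$.

Let $\eta_j=\frac12\eta(4t)^{-j}$ and $n_j=\operatorname{alt}_{\eta_j}(v_j)$. Since $v_0=u/h_1$, we have $\operatorname{alt}_\eta(u\mathbf 1_V)\le n_0$. For large $C_0$, we also have $|v_{d+1}|\le\eta_{d+1}$ on $V$, and $|v_j|\le\eta_j/2$ at flat endpoints for $j<s$.

Suppose that $v_j$ is Lipschitz between two points and changes by more than $\eta_j/2$. At some point between them, $v_{j+1}$ then has the sign of this change and modulus greater than $\eta_{j+1}$. We apply this observation twice.

Within one piece, passing from $v_j$ to $v_{j+1}$ loses at most one alternation point, and $v_{d+1}$ has none. Hence $v_s$ has at most $d-s+1$ such points per piece, and $n_s\le q(d-s+1)$.

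On $V$, for $j<s$ and $n_j\ge1$, each flat endpoint supplies one additional change. Thus $n_{j+1}\ge n_j-1+e$, and for $e=0$ this holds also if $n_j=0$. So either $n_0=0$ or $n_0\le n_s+(1-e)s$. □

Taking $\eta=0$, $d=r-1$ and $e=0$ shows that $\operatorname{alt}_0$ is bounded on $\mathcal U$. Fix an integer $Z$ that exceeds this bound, $mr$, and $\beta$ if $\beta$ is finite. Call $\psi\in C^\infty(\mathbb R)$ *$t$-admissible* if $t^j|\psi^{(j)}|\le1$ for $0\le j\le Z$, and put

$$\|v\|_{(t)}=\sup\Big\{\Big|\int v\psi\Big|:\ \psi\text{ is }t\text{-admissible}\Big\}.$$

This norm is nonincreasing in $t$ and is bounded by the $L^1$ norm.

**Lemma S1.3.** *Let $v$ be bounded and supported in $[y_0,y_0+t]$, and put $\mu_j(v)=\int v(y)(y-y_0)^jdy$. Let $T\ge t$ and $1\le N\le Z$.*

*(i) $|\mu_j(v)|\le CT^j\|v\|_{(T)}$ for $j\le Z$.*

*(ii) If $\operatorname{alt}_0(v)\le N$, then $\|v\|_{(t)}\le C\max_{j<N}t^{-j}|\mu_j(v)|$.*

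*(iii) If $\mu_j(v)=0$ for all $j<N$, then $\|v\|_{(T)}\le C(t/T)^N\|v\|_{(t)}$.*

*Proof.* For (i), test with $((y-y_0)/T)^j$ times a cutoff at scale $T$.

For (ii), rescale to $[y_0,y_0+t]=[0,1]$. There is a monic polynomial $Q$ of degree less than $N$, with roots in $[0,1]$, such that $Qv$ has one sign almost everywhere. Newton interpolation of an admissible $\psi$ at these roots gives $\psi=P+QR$. Here $P$ has degree less than $N$ and bounded coefficients, and $|R|\le1$. Hence $|\int v\psi|\le|\int vP|+|\int vQ|$, which proves the claim.

For (iii), subtract from a $T$-admissible $\psi$ its Taylor polynomial of degree $N-1$ at $y_0$. Within distance $2t$ of $y_0$, the $j$th derivative of the remainder is at most $C(t/T)^Nt^{-j}$ for every $j\le Z$. Now multiply by a cutoff at scale $t$. □

**Lemma S1.4.** *If $\beta=\infty$, then $\|u\|_{(1)}\le C\|\Phi u\|$ for $u\in\mathcal U$.*

*Proof.* Otherwise there are multiples $v_\nu$ of elements of $\mathcal U$ with $\|v_\nu\|_{(1)}=1$ and $\|\Phi v_\nu\|\to0$. A subsequence converges weak-$*$ in the dual of $C^Z([0,1])$ to a distribution $\mu$. By Lemma S1.3(ii) with $N=Z$, some moment of $\mu$ is nonzero. But $\Phi v_\nu\to\Phi\mu$ pointwise, so $\Phi\mu=0$. This contradicts Assumption C. □

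### S1.2 Stability

*Proof of Theorem 3.1(i).* Suppose that there is a sequence of nonzero $u\in\mathcal U$ with $\|\Phi u\|=o(\|u\|_p^\kappa)$. We suppress its index, and in this proof $\lesssim$ and $o(\cdot)$ refer to the sequence. Passing to subsequences finitely often, we may assume that the number of pieces is constant, and that any two nonnegative quantities $x,y$ compared below satisfy $x\lesssim y$ or $y=o(x)$.

**Step 1: scales.** Among the pieces $J$ with $\|u\|_p\lesssim\|u\mathbf 1_J\|_p$, choose one, $J_*$, whose length has maximal order. Let $U_1$ be the largest interval that contains $J_*$ and consists of pieces of length $\lesssim|J_*|$.

The *neighbours* of $U_l\ne[0,1)$ are the one or two pieces adjacent to it. If $h$ is the length of the shorter one, let $U_{l+1}$ be the largest interval that contains $U_l$ and consists of pieces of length $\lesssim h$. This gives

$$U_0:=\emptyset\subset U_1\subset\dots\subset U_L=[0,1).$$

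The lengths $t_l=|U_l|$ satisfy $t_l=o(t_{l+1})$, and the neighbours of $U_l$ have length $\gtrsim t_{l+1}$.

Let $q_l$ be the number of pieces in $U_l\setminus U_{l-1}$. Let $B_l$ be the supremum of $|u|$ over the neighbours of $U_l$, with $B_L=0$. Put

$$u_l=u\mathbf 1_{U_l},\qquad w_l=\|u_l\|_{(t_l)}+t_lB_l,\qquad \alpha_1=A_{J_*}.$$

By Lemma S1.1, testing with a bump function shows that $t_lA_J\lesssim\|u_l\|_{(t_l)}$ for every piece $J\subset U_l$ with $|J|\asymp t_l$. Together with the choice of $J_*$, this gives

$$\|u\|_p\asymp\alpha_1t_1^{1/p},\qquad w_1\gtrsim\alpha_1t_1. \tag{S1.1}$$

A neighbour of $U_l$ is either a neighbour of $U_{l+1}$ or a piece of $U_{l+1}$ of length $\asymp t_{l+1}$. Hence $t_{l+1}B_l\lesssim w_{l+1}$. Next, multiply a $t_{l+1}$-admissible function by a cutoff at scale $t_{l+1}$ that equals one on $U_l$ and vanishes on all other pieces except the neighbours. This shows that $\|u_l\|_{(t_{l+1})}\lesssim\|u_{l+1}\|_{(t_{l+1})}+t_{l+1}B_l$. Therefore

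$$\|u_l\|_{(t_{l+1})}+t_{l+1}B_l\lesssim w_{l+1},\qquad 1\le l<L. \tag{S1.2}$$

**Step 2: effective degrees.** If $L=1$, go to Step 4. Otherwise a neighbour $J$ of $U_1$ has length of larger order than $J_*$, so

$$A_J|J|^{1/p}\lesssim\|u\mathbf 1_J\|_p=o(\alpha_1t_1^{1/p}).$$

Thus $B_1=o(\alpha_1)$. Taylor's formula at an endpoint of $U_1$ in $(0,1)$, with Lemma S1.1 applied to the neighbour there, gives $\alpha_1\lesssim B_1+t_1^s$. Hence $\alpha_1\lesssim t_1^s$.

For $1\le l<L$, define recursively, with $N_0=0$,

$$D_l=\max\{d\in\{s,\dots,r-1\}:\alpha_l\lesssim t_l^d\},$$

$$N_l=N_{l-1}+q_l(D_l-s+1),\qquad \alpha_{l+1}=\alpha_l(t_l/t_{l+1})^{N_l}.$$

Since $\alpha_l$ decreases and $t_l$ increases with $l$, the $D_l$ are well defined and nondecreasing. If $D_l<r-1$, then $t_l^{D_l+1}=o(\alpha_l)$.

For $l<L$ we have $t_l\to0$, so at most one endpoint of $U_l$ lies in $\{0,1\}$. Put $N_l'=N_l$ if one does, and $N_l'=N_l-s$ otherwise. The $N_l'$ are nondecreasing.

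**Step 3: induction over the scales.** We prove two statements for $1\le l\le L$.

(a) $w_l\gtrsim\alpha_lt_l$.

(b) If $l\ge2$, there is a function $\pi_{l-1}$ supported on $U_{l-1}$ with

$$\operatorname{alt}_0(\pi_{l-1})\le N_{l-1}',\qquad\|u_{l-1}-\pi_{l-1}\|_{(t_l)}=o(w_l).$$

For $l=1$ this is (S1.1), and we put $\pi_0=0$. Assume both statements for some $l<L$.

*First case: $t_lB_l=o(w_l)$.* By Step 2, this case applies when $l=1$. By (a), we can choose $\eta=o(w_l/t_l)$ such that $B_l=o(\eta)$, and such that $t_l^{D_l+1}=o(\eta)$ if $D_l<r-1$.

Apply Lemma S1.2, with $t=t_l$ and $d=D_l$, to each component of $U_l\setminus U_{l-1}$. Every endpoint of $U_l$ in $(0,1)$ is flat, by Lemma S1.1 and the continuity of $u^{(j)}$ for $j<s$. For $l=1$ the resulting bound is $\max\{0,N_1'\}$. For $l\ge2$, each component has a flat outer endpoint, unless that endpoint lies in $\{0,1\}$. The exception costs $s$ and occurs exactly when $U_l$ reaches the boundary for the first time. So the bounds add up to $N_l'-N_{l-1}'$.

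It follows that $v=\pi_{l-1}+u\mathbf 1_{U_l\setminus U_{l-1}}\mathbf 1_{\{|u|>\eta\}}$ satisfies

$$\operatorname{alt}_0(v)\le\max\{0,N_l'\},\qquad \|u_l-v\|_{(t_l)}\le o(w_l)+\eta t_l=o(w_l).$$

Hence $\|v\|_{(t_l)}\asymp w_l$. In particular $v\ne0$ and $N_l'\ge1$.

Take moments about the left endpoint of $U_l$. Lemma S1.3(ii) for $v$ and Lemma S1.3(i) for $u_l-v$ give some $j<N_l'$ with $|\mu_j(u_l)|\gtrsim t_l^jw_l$. By (S1.2) and Lemma S1.3(i),

$$w_{l+1}\gtrsim(t_l/t_{l+1})^{N_l'-1}w_l\gtrsim\alpha_{l+1}t_{l+1}. \tag{S1.3}$$

This is (a) for $l+1$.

Let $\pi_l$ be the polynomial on $U_l$ of degree less than $N_l'$ whose moments of order less than $N_l'$ agree with those of $u_l$. Then $\operatorname{alt}_0(\pi_l)\le N_l'$. Equivalence of norms on polynomials gives

$$\|\pi_l\|_1\lesssim\max_{j<N_l'}t_l^{-j}|\mu_j(u_l)|\lesssim w_l.$$

By Lemma S1.3(iii) and the first inequality in (S1.3),

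$$\|u_l-\pi_l\|_{(t_{l+1})}\lesssim(t_l/t_{l+1})^{N_l'}w_l=o(w_{l+1}).$$

This is (b) for $l+1$.

*Second case: $w_l\lesssim t_lB_l$.* Here $l\ge2$ and $N_l'\ge N_1'\ge1$. By (S1.2),

$$w_{l+1}\gtrsim(t_{l+1}/t_l)w_l\gtrsim\alpha_lt_{l+1}\ge\alpha_{l+1}t_{l+1}.$$

Moreover, $\|u_l\|_{(t_{l+1})}\le w_l=o(w_{l+1})$, so we may take $\pi_l=0$. This completes the induction.

**Step 4: the operator.** We claim that

$$\|\Phi u\|\gtrsim\alpha_L,\qquad\text{and, if }\beta<\infty,\qquad\|\Phi u\|\gtrsim\alpha_lt_l^{\beta+1/2}\quad(1\le l\le L). \tag{S1.4}$$

For $\beta=\infty$, this follows from (a) and Lemma S1.4, because $t_L=1$ and $w_L=\|u\|_{(1)}$.

Let $\beta<\infty$. For $t\le1$, a $t$-admissible function supported in an interval of length $O(t)$ has $H^\beta$ norm $O(t^{1/2-\beta})$. A bump function on a piece $J$ therefore gives $A_J|J|^{\beta+1/2}\lesssim\|\Phi u\|$. In particular, $B_lt_l^{\beta+1/2}\lesssim\|\Phi u\|$. A cutoff around $U_l$ at scale $t_l$ gives

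$$\|u_l\|_{(t_l)}\lesssim t_l^{1/2-\beta}\|\Phi u\|+t_lB_l.$$

Hence $w_lt_l^{\beta-1/2}\lesssim\|\Phi u\|$, and (a) yields (S1.4).

**Step 5: the exponent.** Let $l_*$ be the first $l\in\{1,\dots,L-1\}$ with $N_l\ge\beta+1/2$, or $L-1$ if there is none. Put $\Gamma_0=1/p$ and $\omega_0=\alpha_1t_1^{1/p}$. For $1\le l\le l_*$, put

$$\Gamma_l=\min\{N_l,\beta+1/2\},\qquad\omega_l=\alpha_lt_l^{\Gamma_l}.$$

Then $\omega_{l_*}$ equals $\alpha_{l_*}t_{l_*}^{\beta+1/2}$ or $\alpha_L$. By (S1.4), $\|\Phi u\|\gtrsim\omega_{l_*}$.

For $1\le l\le l_*$, the definitions give $\omega_{l-1}=\alpha_lt_l^{\Gamma_{l-1}}\lesssim t_l^{D_l+\Gamma_{l-1}}$. Consequently,

$$\omega_l=\omega_{l-1}t_l^{\Gamma_l-\Gamma_{l-1}}\gtrsim\omega_{l-1}^{(D_l+\Gamma_l)/(D_l+\Gamma_{l-1})}.$$

With (S1.1) we obtain

$$\|\Phi u\|\gtrsim\|u\|_p^{\kappa'},\qquad\kappa'=\prod_{l=1}^{l_*}\frac{D_l+\Gamma_l}{D_l+\Gamma_{l-1}}.$$

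List $D_l$ exactly $q_l$ times, for $1\le l\le l_*$. The list has at most $m$ terms because $U_{L-1}\ne[0,1)$. Complete it to length $m$ with terms $r-1$. For this sequence, the factors in (3.1) belonging to $D_l$ telescope to the $l$th factor of $\kappa'$, and the remaining factors are at least one. Thus $\kappa'\le\kappa$. Since $\|u\|_p$ is bounded, $\|\Phi u\|\gtrsim\|u\|_p^\kappa$, a contradiction. □

### S1.3 Least favourable cascades

*Proof of Theorem 3.1(ii).* Fix a maximizing sequence in (3.1), and put $S_0=0$. Limits refer to $\delta\to0$.

**Step 1: scales.** Define $t_1,\dots,t_m$ by

$$t_1^{d_1+1/p}=\delta,\qquad t_{i+1}^{d_{i+1}+S_i}=t_i^{d_i+S_i}.$$

These are positive powers of $\delta$. We have $t_{i+1}=t_i$ if $d_{i+1}=d_i$, and $t_i=o(t_{i+1})$ otherwise. The change points will be $\tau_i=it_i$.

Split $\{1,\dots,m\}$ into maximal blocks on which $d_i$ is constant. For a block $G=\{i'+1,\dots,i''\}$, put $S_G^-=S_{i'}$ and $S_G^+=S_{i''}$. For $0\le x\le S_m$, let $M(x)=\max_it_i^{d_i+x}$. The identity

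$$t_{i+1}^{d_{i+1}+x}\big/t_i^{d_i+x}=(t_{i+1}/t_i)^{x-S_i}$$

shows that, for $i\in G$,

$$t_i^{d_i+x}=M(x)\ \text{ if }S_G^-\le x\le S_G^+,\qquad t_i^{d_i+x}=o(M(x))\ \text{ otherwise}. \tag{S1.5}$$

Let $i_*$ be the first index with $S_{i_*}\ge\gamma_m$. By induction on $i\le i_*$, the number $t_i^{d_i+\gamma_i}$ is $\delta$ raised to the product of the first $i$ factors in (3.1). The factors after $i_*$ equal one. Hence

$$M(\gamma_m)=\delta^\kappa. \tag{S1.6}$$

**Step 2: the functions.** Let $z=(z_{ij})$, with $1\le i\le m$ and $s\le j\le d_i$, range over a closed ball of small fixed radius $\rho$ about the origin of $\mathbb R^{S_m}$. Put

$$P_i(y)=\mathbf 1_{[0,i)}(y)\sum_{j=s}^{d_i}z_{ij}(i-y)^j,\qquad P_G=\sum_{i\in G}P_i.$$

The left derivatives of $t_i^{d_i}P_i(\cdot/t_i)$ at $\tau_i$ are $O(\rho)$, and those of order less than $s$ vanish.

Start with $f=g=\mathfrak f(\cdot,\vartheta_0)$, where $\vartheta_0$ is interior to $\Psi$. For $i=m,\dots,1$, change the parameter on $[0,\tau_i)$, in $f$ if $i$ is odd and in $g$ if $i$ is even. Choose the new parameter so that the resulting increment of $f-g$ has the same left derivatives of orders $0,\dots,r-1$ at $\tau_i$ as $t_i^{d_i}P_i(\cdot/t_i)$.

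By regularity and the inverse function theorem, this is possible for some $\rho$ independent of $\delta$, with parameters in $\Psi$ that depend continuously on $z$. The resulting functions belong to $\mathbf F_{k,s}$. By Taylor's formula, uniformly in $z$,

$$u:=f-g=\sum_{i=1}^mt_i^{d_i}\big(P_i(\cdot/t_i)+O(t_i)\mathbf 1_{[0,\tau_i)}\big). \tag{S1.7}$$

**Step 3: cancellation of moments.** Let $G_1$ be the first block. Define a continuous map $\Lambda_\delta$ from the ball to $\mathbb R^{S_m}$ by

$$(\Lambda_\delta z)_0=\int P_{G_1}(y)\,y^{S_{G_1}^+-1}dy,\qquad(\Lambda_\delta z)_x=\frac1{M(x)}\int u(y)\,y^{x-1}dy\quad(1\le x<S_m).$$

By (S1.5) and (S1.7), $\Lambda_\delta$ converges uniformly to a linear map $\Lambda$. It has the same component $0$, and

$$(\Lambda z)_x=\sum_{G:\ S_G^-\le x\le S_G^+}\int P_G(y)\,y^{x-1}dy.$$

We show that $\Lambda$ is injective. Let $d$ be the degree belonging to a block $G$. After rescaling, Lemma S1.2 with $r=d+1$, $\eta=0$ and $e=1$ gives $\operatorname{alt}_0(P_G)\le S_G^+-S_G^-$. Applying Lemma S1.3(ii) to a power of $y$ times $P_G$, we see that $P_G=0$ whenever $S_G^+-S_G^-$ consecutive moments of $P_G$ vanish.

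Suppose that $\Lambda z=0$. The components $1,\dots,S_{G_1}^+-1$ and $0$ give $P_{G_1}=0$. If $P_{G'}=0$ for all blocks $G'$ before $G$, the components $S_G^-,\dots,S_G^+-1$ give $P_G=0$. Since truncated powers are linearly independent, $z=0$.

Choose $z^*$ with $|z^*|=\rho/2$ such that only component $0$ of $\Lambda z^*$ is nonzero. For small $\delta$, the map

$$z\mapsto z^*-\Lambda^{-1}(\Lambda_\delta z-\Lambda z)$$

sends the ball into itself. By Brouwer's theorem it has a fixed point $z_\delta$. Then $z_\delta\to z^*$ and $\Lambda_\delta z_\delta=\Lambda z^*$. For this choice of $z$, the function $u$ is orthogonal to all polynomials of degree at most $S_m-2$.

**Step 4: the norms.** By (S1.5) with $x=0$ and (S1.7),

$$u(t_1y)=t_1^{d_1}\big(P_{G_1}(y)+o(1)\big)$$

uniformly on $[0,m]$. Since $P_{G_1}\ne0$ at $z^*$, we get $\|u\|_p\gtrsim t_1^{d_1+1/p}=\delta$.

If $\beta=\infty$, Taylor expansion of $\varphi(x,\cdot)$ at $0$ gives

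$$|\Phi u(x)|\lesssim\int|u|\,y^{S_m-1}dy\lesssim M(S_m)=\delta^\kappa.$$

If $\beta<\infty$, let $j=\lceil\gamma_m-1\rceil$. Then $1\le j\le S_m-1$ and $j-1<\beta-1/2$. For $\|\psi\|_{H^\beta}\le1$, let $R$ be the remainder of $\psi$ after its Taylor polynomial of degree $j-1$ at $0$. Fourier inversion and the Cauchy–Schwarz inequality give, for $0<y\le1$,

$$|R(y)|^2\lesssim\int\frac{\min\{|\xi y|^{2j},|\xi y|^{2j-2}\}}{(1+|\xi|)^{2\beta}}\,d\xi\lesssim y^{2\gamma_m-2}\big(1+\log(1/y)\big)^\iota.$$

For the last bound, split the integral at $|\xi|=1/y$. The outer part is $O(y^{2\beta-1})$. The inner part is $O(y^{\min\{2j,2\beta-1\}})$, with an additional logarithm only if $j=\beta-1/2$.

Since $\int u\psi=\int uR$, equations (S1.6) and (S1.7) give $\|u\|_{H^{-\beta}}\lesssim\delta^\kappa(\log(1/\delta))^{\iota/2}$, as required.

Finally, for fixed $\delta$, the functions $f$ and $g$ depend continuously on $z$ in the supremum norm. A sufficiently small perturbation of $z_\delta$ makes every $z_{is}$ nonzero and preserves both bounds. □

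## S2 Proofs of Theorems 3.2 and 3.5

*Proof of Theorem 3.2.*

**Lower bounds.** Take $f,g$ from Theorem 3.1(ii), with $\delta=c(n(\log n)^\iota)^{-1/(2\kappa)}$. The Kullback–Leibler divergence between the two laws of the data is at most $Cn\|\Phi f-\Phi g\|^2$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator $T$ then satisfies

$$\mathbb E_f\|T-f\|_p+\mathbb E_g\|T-g\|_p\ge\tfrac12\|f-g\|_p\gtrsim\delta.$$

**Upper bound for $\beta=\infty$.** Put $u=\hat f_n-f_0$ and

$$\xi_n(y)=\frac1n\sum_i\varepsilon_i\varphi(x_i,y),\qquad\zeta_n(y,y')=\frac1n\sum_i\varphi(x_i,y)\varphi(x_i,y')-\mathbb E\,\varphi(x_1,y)\varphi(x_1,y').$$

Each derivative of these processes has mean zero and variance $O(1/n)$, uniformly in its arguments. By Sobolev embedding,

$$\mathbb E\|\xi_n\|_{C^Z}^2+\mathbb E\|\zeta_n\|_{C^{2Z}}^2\lesssim1/n.$$

Lemma S1.4, used once for $\xi_n$ and in each variable for $\zeta_n$, gives

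$$|\langle\Phi u,\varepsilon\rangle_n|\le C\|\xi_n\|_{C^Z}\|\Phi u\|,\qquad\|\Phi u\|_n^2\ge\big(c-C\|\zeta_n\|_{C^{2Z}}\big)\|\Phi u\|^2.$$

The definition of $\hat f_n$ implies $\|\Phi u\|_n^2\le2\langle\Phi u,\varepsilon\rangle_n+1/n$. Outside an event of probability $O(1/n)$, we therefore have $\|\Phi u\|^2\lesssim\|\xi_n\|_{C^Z}^2+1/n$. Since $\Phi u$ is uniformly bounded,

$$\sup_{f_0\in\mathbf F_{k,s}}\mathbb E\|\Phi\hat f_n-\Phi f_0\|^2\le C/n. \tag{S2.1}$$

Now apply Theorem 3.1(i) and Jensen's inequality.

**Upper bound for $\beta<\infty$.** For a candidate $g$, put $h=\Phi(g-f_0)$ and

$$\Delta(g)=\|Y-\Phi g\|_n^2-\|Y-\Phi f_0\|_n^2=\|h\|_n^2-2\langle h,\varepsilon\rangle_n.$$

The functions $h$ are uniformly bounded, whatever the number of change points. Hence

$$\mathbb E\,e^{-n\Delta(g)/(4\sigma^2)}=\big(\mathbb E\,e^{-h(x_1)^2/(8\sigma^2)}\big)^n\le e^{-cn\|h\|^2}.$$

For $j\le n$, discretizing the parameters and change points gives a $1/n$-net of $\mathbf F_{j,s}$ in $L^1$ with at most $(Cn)^{Cj}$ elements. On the event $\|\varepsilon\|_n\le2\sigma$, both $\Delta(g)$ and $\|h\|^2$ are Lipschitz in $g$ for the $L^1$ norm, because the kernel is bounded.

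Markov's inequality and a union bound now show that, with probability $1-O(1/n)$ uniformly in $f_0$,

$$\Delta(g)\ge c\|\Phi(g-f_0)\|^2-Cj\,\frac{\log n}n\qquad\text{for all }1\le j\le n,\ g\in\mathbf F_{j,s}. \tag{S2.2}$$

Since $\Delta(\hat f_n)\le1/n$, we have $\|\Phi(\hat f_n-f_0)\|^2\lesssim(\log n)/n$ on this event. Apply Theorem 3.1(i), and use that the loss is bounded on the complement. □

*Proof of Theorem 3.5.* Inequality (S2.2) holds for every bounded kernel. On that event, for $n\ge k$,

$$c\|\Phi(\tilde f_n-f_0)\|^2+\lambda_n(\hat k-k)\le C\hat k\,\frac{\log n}n.$$

If $\hat k>k$, then $\hat k\le(k+1)(\hat k-k)$, and the inequality fails for large $n$. Hence $\hat k\le k$ and $\|\Phi(\tilde f_n-f_0)\|^2\lesssim\lambda_n$. Theorem 3.1(i) applies, and the complement of the event contributes $O(1/n)$ to the risk. □

## S3 Proofs of Propositions 3.3 and 4.1 and Corollary 3.4

*Proof of Proposition 3.3.* For fixed $\gamma_{i-1}\le\gamma_i$, the $i$th factor in (3.1) is nonincreasing in $d_i$. Every product is therefore at most $(s+\gamma_m)/(s+1/p)$, with equality if all $d_i=s$. In the cases of (i), this choice also maximizes $\gamma_m$. Part (ii) holds because $S_m\le m(r-s)$.

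The same estimates give the upper bound in (iii). For the lower bound, take $j=\lfloor\sqrt m\rfloor$ terms equal to $s$ and the rest equal to $r-1$. The product is

$$\frac{s+j}{s+1/p}\cdot\frac{r-1+j+(m-j)(r-s)}{r-1+j}\sim\frac{m(r-s)}{s+1/p}.$$

In (iv), monotonicity in $r$ is clear. The first factor $(2d_1-s+1)/(d_1+1/p)$ is monotone in $d_1$, equals $(s+1)/(s+1/p)$ at $d_1=s$, and tends to $2$. For $i\ge2$, the factor $1+(d_i-s+1)/(d_i+S_{i-1})$ is at most $2$. It tends to $2$ as $d_i\to\infty$ with the earlier terms fixed. Choosing the terms successively proves the claim. □

*Proof of Corollary 3.4.* Let $u(y,\vartheta,\vartheta')=\mathfrak f(y,\vartheta)-\mathfrak f(y,\vartheta')$. The ring of germs of real analytic functions at a point is Noetherian. Near each point of $[a,b]\times\Psi^2$, some derivative $\partial_y^ru$ is therefore a combination of the lower derivatives in $y$, with analytic coefficients. Differentiation gives such a relation for every larger $r$. By compactness, (2.1) holds for some $r$ and $K$.

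The upper bound follows from Theorem 3.2 and Proposition 3.3(iv). The same two results, applied to polynomials of increasing degree, show that the exponent is best possible. □

*Proof of Proposition 4.1.* In (i) and (ii), let $\mu$ be a distribution supported in $[a,b]$ with $\Phi\mu=0$ on $I$.

(i) The function $\phi*\mu$ is real analytic, so it vanishes on $\mathbb R$. Thus $\hat\phi\hat\mu=0$, and $\mu=0$.

(ii) By analyticity, $\Phi\mu$ vanishes near $0$. Hence $\langle\mu,y^j\rangle=0$ whenever $\phi^{(j)}(0)\ne0$. The multiplicative convolution of $\mu$ with any function in $C_c^\infty(0,\infty)$ is a smooth function, compactly supported in $(0,\infty)$, for which the same moments vanish.

By the full Müntz theorem, monomials $y^j$ with $\sum1/j=\infty$ span a dense subspace of the continuous functions on any compact interval in $(0,\infty)$; see Borwein and Erdélyi (1997). So all these convolutions vanish, and $\mu=0$.

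(iii) We have $\|\phi*u\|_{L^2(\mathbb R)}\asymp\|u\|_{H^{-\beta}}$, which gives the upper bound. Fix an integer $N>\beta$. The assumptions on $\phi$ away from the origin give $\|\phi*u\|_{L^2(\mathbb R\setminus I)}\lesssim\|u\|_{H^{-N}}$. Therefore

$$\|u\|_{H^{-\beta}}\lesssim\|\Phi u\|+\|u\|_{H^{-N}}.$$

Suppose that $\|u_\nu\|_{H^{-\beta}}=1$ and $\|\Phi u_\nu\|\to0$. By Rellich's theorem, a subsequence converges weakly in $H^{-\beta}$ and strongly in $H^{-N}$ to some $\mu$ supported in $[a,b]$. The last display shows that $\mu\ne0$.

On the other hand, $\phi*\mu$ vanishes on $I$ and is analytic outside $[a,b]$. It therefore vanishes on $\mathbb R$, which forces $\mu=0$. This contradiction proves the lower bound. □
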